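# Markov-Sketch: Sketching Sum-Products of Sketchable Metrics, with an Application to $\ell_p$-Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *sum-product* $\ell_1^n\otimes X$ of a metric space $X$ consists of the $n$-tuples of points of $X$, with distances added over the coordinates. The known generic ways to compress it add up elements of $X$, so they need a norm. Verbin and Zhang left open what can be done for metrics. We show that if an arbitrary metric $X$ has public-coin sketches of $s$ bits with approximation $D$, then $\ell_1^n\otimes X$ has such sketches of $\tilde O(s^2\epsilon^{-4}\log n)$ bits with approximation $(1+\epsilon)D$. For every fixed $p\ge1$, we determine the size needed to sketch $\ell_p^n\otimes X$ with this approximation, up to a factor polynomial in $s$, $D$, $1/\epsilon$ and $\log n$. The answer is a parameter of random walks in $X$, its *Markov dimension*. In contrast, dimension reduction by embedding fails: for every $n$ and every constant distortion, there is a metric $X$ for which a weak embedding of $\ell_1^n\otimes X$ into $\ell_1^{n'}\otimes X$ needs $n'\ge n/7$.

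## 1 Introduction

**Sum-product metrics.** For a metric space $(X,d)$ and $0<p<\infty$, let $\ell_p^n\otimes X$ be the set $X^n$ with the distance
$$d_p(x,y)=\Big(\sum_{i=1}^n d(x_i,y_i)^p\Big)^{1/p}.$$
The case $p=1$ is the *sum-product*.

We call $X$ *$(s,D)$-sketchable* if for every threshold $r>0$ there is a random pair consisting of a labeling $g:X\to\{0,1\}^s$ and a decoder $\mathrm{dec}$, with the following guarantee. For all $x,y$, with probability at least $2/3$, the answer $\mathrm{dec}(g(x),g(y))$ is "near" if $d(x,y)\le r$ and "far" if $d(x,y)>Dr$. The decoder is *fixed* if it depends neither on $r$ nor on the random choices.

Products of normed spaces can be compressed generically. Andoni, Do Ba, Indyk and Woodruff [2] sketched sum-product norms in order to sketch earth-mover distance. Andoni, Krauthgamer and Onak [4] handled $\ell_p$-products of norms, with a size governed by a variant of Rademacher type. Verbin and Zhang [22] gave weak embeddings of $\ell_1^n\otimes X$ into $\ell_1^{n'}\otimes X$ with $n'\ll n$. All three form random linear combinations of the $x_i$. In the fourth remark after their Theorem 1, Verbin and Zhang ask whether anything similar is possible when $X$ is only a metric space.

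For metrics, the closest result we know is that of Harms, Wild and Zamaraev [12]: Cartesian products of graphs preserve constant-size sketches for distances up to a fixed constant. There only boundedly many coordinates of a near pair can differ. In general, all $n$ coordinates may move by $r/n$, and each move may change a label completely. One large move has to be found in this noise. Nor can one simply embed $X$ into a sketchable norm first. By [5] and [17], some metrics with constant $s$ and $D$ do not embed with constant distortion into norms with constant $s$ and $D$. We know of no earlier bound sublinear in $n$ that preserves the approximation for general sketchable metrics, even when $s$ and $D$ are constant.

### 1.1 Our results

The role that random signs play in a normed space will be played by random walks. A *walk in $X$* is a stationary reversible Markov chain $Z_0,Z_1,\ldots$ on a finite subset of $X$. The following parameter is a finite-$n$ version of Ball's Markov type [6], in the weak form introduced in [21].

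**Definition 1.** *The* Markov dimension *$\alpha_p(X,n)$ is the least $\alpha\ge1$ such that, for every walk in $X$, every $t\ge1$ and every $r>0$,*
$$\Pr[d(Z_0,Z_t)>r]\le \alpha\, t\left(\frac{\mathbf E\,d(Z_0,Z_1)^p}{r^p}+\frac1n\right).$$

Always $\alpha_p(X,n)\le n$. The triangle inequality and Markov's inequality give $\alpha_1(X,n)=1$ for every metric.

Throughout, $n\ge2$, $s,D\ge1$ and $0<\epsilon<1$. We write $\tilde O(f)$ for $O(f\log^{O(1)}(2f))$. Constants may depend on the exponents $p$ and $q$.

**Theorem 1.** *If a metric space $X$ is $(s,D)$-sketchable, then $\ell_1^n\otimes X$ is $\big(\tilde O(s^2\epsilon^{-4}\log n),\,(1+\epsilon)D\big)$-sketchable.*

This is the case $p=1$ of the first part of the next theorem.

**Theorem 2.** *Fix $1\le p<\infty$. Let $X$ be a metric space and let $\alpha=\alpha_p(X,n)$.*

- *If $X$ is $(s,D)$-sketchable, then $\ell_p^n\otimes X$ is $\big(\tilde O(\alpha s^2\epsilon^{-p-3}\log n),\,(1+\epsilon)D\big)$-sketchable.*
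- *Let $A,C\ge1$. Suppose that for every $r$, some public-coin protocol with $C$ bits and any number of rounds distinguishes $d_p(x,y)\le r$ from $d_p(x,y)>Ar$ with error at most $1/3$. Then $C=\Omega(\alpha/A^p)$.*

**Remarks:**

1. The two bounds apply to each individual space $X$. When $s$, $D$ and $1/\epsilon$ are polylogarithmic in $n$, they match up to polylogarithmic factors. In that regime, neither interaction nor a larger polylogarithmic approximation saves more than a polylogarithmic factor.
2. The approximation does not deteriorate with $s$ or $n$. In particular, $(1+\epsilon)$-sketches for $X$ give $(1+O(\epsilon))$-sketches for its products.
3. We bound the sketch size only. The construction uses the minimax theorem and public randomness, and we claim nothing about running time. We do not know whether the quadratic dependence on $s$ is necessary.

Can the sketch be replaced by an embedding? For every normed $X$, Theorem 2 of [22] reduces $n$ coordinates to $n^\epsilon$ with distortion $O(1/\epsilon)$. For metrics, even a reduction to $n/8$ coordinates can be impossible.

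**Theorem 3.** *For all integers $n,K\ge2$ there is a metric space $X$ with $(nK)^{O(K)}$ points and the following property. Let $\mu:X^n\to X^{n'}$ be a random map and let $w_1,\ldots,w_{n'}\ge0$ be weights. Suppose that for all $x,y\in X^n$, with probability at least $2/3$,*
$$d_1(x,y)\le\sum_{l=1}^{n'}w_l\,d(\mu(x)_l,\mu(y)_l)\le K\,d_1(x,y).$$
*Then $n'\ge n/7$.*

The points of this $X$ have names of $O(K\log(nK))$ bits. So for constant $K$ and $\epsilon$, Theorem 1 gives the same product a $(1+\epsilon)$-sketch of size $\log^{O(1)}n$.

## 2 Markov Type

### 2.1 Introduction to Markov Type

Ball [6] introduced Markov type to study extensions of Lipschitz maps. If $X$ has *Markov type $q\ge1$ with constant $T\ge1$*, then every walk in $X$ satisfies
$$\mathbf E\,d(Z_0,Z_t)^q\le T^q\,t\;\mathbf E\,d(Z_0,Z_1)^q .$$
This inequality is all that we use. Every metric has Markov type 1 with constant 1. Hilbert space has Markov type 2, in the following form [6]: for every walk and every map $f$ into a Hilbert space,
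$$\mathbf E\|f(Z_t)-f(Z_0)\|^2\le t\,\mathbf E\|f(Z_1)-f(Z_0)\|^2. \tag{1}$$
Trees [21], planar graph metrics and doubling metrics [11] also have Markov type 2.

### 2.2 Applying our Results to Spaces with Markov Type

**Lemma 1.** *If $X$ has Markov type $q\le p$ with constant $T$, then $\alpha_p(X,n)\le T^q n^{1-q/p}$.*

*Proof.* For $u\ge0$ we have $u^q\le n^{1-q/p}(u^p+1/n)$, as one sees by treating $u\le n^{-1/p}$ and $u>n^{-1/p}$ separately. Apply Markov's inequality to $d(Z_0,Z_t)^q$ and put $u=d(Z_0,Z_1)/r$. ∎

Up to logarithms, the dependence on $n$ in Theorem 2 is therefore at most $n^{1-1/p}$ for every sketchable metric. Under Markov type 2 and for $p\ge2$, it is at most $n^{1-2/p}$.

Both exponents occur. Take $r=n^{1/p}$ in Definition 1. The simple walk on a large Hamming cube exceeds distance $r$ with constant probability at a time $t=O(r)$. On a long path it does so at a time $t=O(r^2)$. This recovers the known exponents for cascaded norms [16] and frequency moments [7, 14].

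**Corollary 1.** *Fix $1\le p<\infty$. For every metric $X$ on $N\ge2$ points, $\ell_p^n\otimes X$ has $(1+\epsilon)$-sketches of size $O\big(n^{\max\{0,1-2/p\}}(\epsilon^{-1}\log N\log n)^{O(1)}\big)$.*

*Proof.* The space $X$ is $(\lceil\log_2N\rceil,1)$-sketchable. Let $q=\min\{p,2\}$. By Bourgain's theorem [9], $X$ embeds into Hilbert space with distortion $O(\log N)$. By Schoenberg's theorem, the $(q/2)$-th power of a Hilbert metric is a Hilbert metric. So (1) gives Markov type $q$ with constant $O(\log N)$. Apply Lemma 1 and Theorem 2. ∎

Below the Markov type, the dependence on $n$ disappears.

**Theorem 4.** *Let $X$ be $(s,D)$-sketchable with a fixed decoder, and let it have Markov type $q$ with constant $T$. For fixed $0<p<q$ and every $n$, the space $\ell_p^n\otimes X$ is $\big(\tilde O(T^ps^{1+p/q}\epsilon^{-p-3}),\,(1+\epsilon)D\big)$-sketchable.*

Any decoder can be made fixed by appending its $4^s$-bit table to the label. Hence for fixed $p<1$ and $\epsilon$, constant-size sketches of any metric give constant-size sketches of all its $\ell_p$-products.

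## 3 The Sketch

We may assume that $X$ is finite. Indeed, our size bounds hold uniformly for the finite subsets of $X$. The pairs $(g,\mathrm{dec})$ of a given size form a compact space, so a weak limit point of the resulting distributions handles all of $X$. By scaling, the threshold is 1. We aim for approximation $(1+\epsilon)^3D$ and rescale $\epsilon$ at the end.

An *escape bound at scale $\eta$* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that for every walk in $X$ and every $t$,
$$\Pr[d(Z_0,Z_t)>\eta]\le t\,\mathbf E\,\psi(d(Z_0,Z_1)).$$
For $z\in\mathbb R^k$, let $Q(z)$ be the cube $\{z':\|z'-z\|_\infty\le1/4\}$.

There are two building blocks, proved in Sections 4.4 and 4.5. The first is the core of the paper. It turns arbitrary labels into real vectors that vary slowly and whose *differences* can be decoded.

**Lemma 2 (Encoding).** *Let $X$ be finite and $(s,D)$-sketchable, let $R$ be a finite set of thresholds, and let $j\ge1$ be an integer. For each $r\in R$ let $\psi_r$ be an escape bound at scale $\epsilon r/4$. Then there are random maps $G_r:X\to[0,1]^k$ and a jointly distributed set $F\subseteq\{z\in\mathbb R^k:\|z\|_\infty\ge1/2\}$ with the following properties. For $r\in R$ and $x,y\in X$, put $\Delta=G_r(x)-G_r(y)$ and $c=\min\{1,s\,\psi_r(d(x,y))\}$.*

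1. *$\mathbf E\|\Delta\|_2^2\le C_0kc$.*
2. *If $d(x,y)\le r$, then $\Pr[Q(\Delta)\cap F\ne\emptyset]\le C_02^{-j}c$.*
3. *If $d(x,y)>(1+\epsilon)Dr$, then $\Pr[Q(\Delta)\not\subseteq F]\le2^{-j}$.*

*Here $C_0\ge1$ is universal and $k=O(j(s+\log|R|))$. If the decoder is fixed, then $k=O(js)$.*

The second block finds the large coordinates of a difference of vectors.

**Lemma 3 (Recovery).** *Let $V\ge1$ and $0<\gamma<1/2$. There is a public-coin sketch of $O(V\log^2(kV/\gamma))$ bits for elements of $(\mathbb R^k)^n$. From the sketches of $u$ and $v$, its decoder outputs either "overflow" or a list of vectors in $\mathbb R^k$. Put $\Delta_i=u_i-v_i$. With probability at least $1-\gamma$, all of the following hold.*

- *The output is "overflow" only if $\sum_i\|\Delta_i\|_2^2>V$.*
- *Every listed vector lies in $Q(0)$, or in $Q(\Delta_i)\cup Q(-\Delta_i)$ for some $i$.*
- *If a list is output, it meets $Q(\Delta_i)\cup Q(-\Delta_i)$ for every $i$ with $\|\Delta_i\|_\infty\ge1/2$.*

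**Parameters.** Let $\gamma=(e^{-1}-e^{-(1+\epsilon)^p})/10=\Theta(\epsilon)$. Let $R$ consist of $1,(1+\epsilon)^{-1},(1+\epsilon)^{-2},\ldots$, ending with the first term that is at most $(\gamma/n)^{1/p}$. Let $\zeta_1,\ldots,\zeta_n$ be independent exponential variables of mean 1. Let $r_i$ be the least element of $R$ that is at least $\min\{1,\zeta_i^{1/p}\}$.

For inputs $x,y\in X^n$, write $d_i=d(x_i,y_i)$ and $c_i=\min\{1,s\,\psi_{r_i}(d_i)\}$. In Section 4.3 we choose the escape bounds $\psi_r$ and a number $W\ge1$ such that
$$\mathbf E\sum_ic_i\le W\qquad\text{whenever }d_p(x,y)\le1. \tag{2}$$
Set $j=\lceil\log_2(2C_0W/\gamma)\rceil$ and $V=C_0kW/\gamma$.

**The sketch.** A *trial* independently draws the $\zeta_i$, the objects $(G_r)_{r\in R}$ and $F$ of Lemma 2, and the coins of Lemma 3. On input $x$, it applies Lemma 3 to
$$\big(G_{r_1}(x_1),\ldots,G_{r_n}(x_n)\big).$$
The trial *accepts* a pair of inputs if there is no overflow and no listed vector lies in $F$. The sketch consists of $O(\gamma^{-2})$ independent trials. It answers "near" if at least a fraction $e^{-1}-5\gamma$ of them accept.

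**Remarks:** Giving each coordinate a random threshold is precision sampling [4], here with the exponential variables of [1]. Lemma 3 cancels small coordinates by random signs, as in [22]. The new step is Lemma 2, which supplies vectors for the signs to act on.

## 4 Analysis

Fix $x,y\in X^n$ and one trial. Write $\Delta_i=G_{r_i}(x_i)-G_{r_i}(y_i)$. For every $a>0$,
$$\Pr\big[d_i\le a\,\zeta_i^{1/p}\text{ for all }i\big]=\exp\big(-d_p(x,y)^p/a^p\big). \tag{3}$$

### 4.1 No underestimation

Suppose $d_p(x,y)>(1+\epsilon)^3D$. By (3), except with probability $e^{-(1+\epsilon)^p}$, some $i$ has $d_i>(1+\epsilon)^2D\zeta_i^{1/p}$. Except with probability $\gamma$, every $\zeta_i$ is at least $\gamma/n$, and then $r_i\le(1+\epsilon)\zeta_i^{1/p}$ for all $i$.

On these two events, fix an $i$ with $d_i>(1+\epsilon)Dr_i$. Apply Lemma 2(3) to $(x_i,y_i)$ and to $(y_i,x_i)$. Except with probability $2\cdot2^{-j}\le\gamma$, both cubes $Q(\pm\Delta_i)$ lie in $F$. In particular $\|\Delta_i\|_\infty\ge1/2$. Unless Lemma 3 fails, there is then an overflow or a listed vector in $F$.

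So the trial accepts with probability at most $e^{-(1+\epsilon)^p}+3\gamma=e^{-1}-7\gamma$.

### 4.2 No overestimation

Suppose $d_p(x,y)\le1$. Every $d_i$ is at most 1, so by (3), with probability at least $e^{-1}$ we have $d_i\le r_i$ for all $i$. Each of the following events has probability at most $\gamma$.

- $\sum_i\|\Delta_i\|_2^2>V$. This follows from Lemma 2(1), (2) and Markov's inequality.
- For some $i$ with $d_i\le r_i$, one of $Q(\pm\Delta_i)$ meets $F$. By Lemma 2(2) and (2), the probability is at most $2C_02^{-j}W$.
- Lemma 3 fails.

If $d_i\le r_i$ for all $i$ and none of these events occurs, then the trial accepts, because $Q(0)$ misses $F$. So it accepts with probability at least $e^{-1}-3\gamma$.

By Hoeffding's inequality, $O(\gamma^{-2})$ trials separate the two cases. The total size is
$$O\big(\gamma^{-2}V\log^2(kV/\gamma)\big)=\tilde O(kW\epsilon^{-3}). \tag{4}$$

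### 4.3 Proofs for the upper bounds

It remains to establish (2). For every $u>0$ we have $\Pr[r_i^p\le u]\le u$. Thus $r_i^p$ stochastically dominates a uniform variable on $[0,1]$.

*Theorems 1 and 2.* By Definition 1, $\psi_r(u)=\alpha\big((4u/(\epsilon r))^p+1/n\big)$ is an escape bound at scale $\epsilon r/4$. With $\theta_i=s\alpha(4d_i/\epsilon)^p$,
$$\mathbf E\,c_i\le\frac{s\alpha}n+\int_0^1\min\{1,\theta_i/u\}\,du\le\frac{s\alpha+1}{n}+\theta_i\ln n .$$
Since $\sum_id_i^p\le1$, we may take $W=\Theta(\alpha s\epsilon^{-p}\log n)$. Also $|R|=O(\epsilon^{-1}\log(n/\epsilon))$, so $k=O(s\log^2(2W))$. Now (4) is $\tilde O(\alpha s^2\epsilon^{-p-3}\log n)$. ∎

*Theorem 4.* By Markov's inequality, $\psi_r(u)=(4Tu/(\epsilon r))^q$ is an escape bound at scale $\epsilon r/4$. With $\theta_i=s^{p/q}(4Td_i/\epsilon)^p$,
$$\mathbf E\,c_i\le\int_0^\infty\min\{1,(\theta_i/u)^{q/p}\}\,du=\frac{q}{q-p}\,\theta_i .$$
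So we may take $W=O(s^{p/q}T^p\epsilon^{-p})$. The decoder is fixed, so $k=O(js)$, and (4) gives the claim. ∎

### 4.4 Proof for Lemma 2

For distributions $P,P'$ on a finite set, let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use two standard inequalities: total variation distance is at most $H$, and $H(P,P')^2\le\mathrm{KL}(P\,\|\,P')$. Entropy is measured in nats. Put $\delta=10^{-4}$.

The first step replaces each label by a slowly varying distribution of labels. Building a Markov chain from a dual solution is a device from Ball's extension theorem [6]. Here the bound comes from the entropy of the label.

**Lemma 4.** *Let $X$ be finite and $(s,D)$-sketchable, and let $\psi$ be an escape bound at scale $\eta=\epsilon r/4$. There are $m=O(s)$ and a random pair $(P,\mathrm{dec})$, where $P$ assigns to each $x\in X$ a distribution $P_x$ on $\{0,1\}^m$, such that for all $x,y$:*

- *If $d(x,y)\le r$ or $d(x,y)>(1+\epsilon)Dr$, then $\mathrm{dec}$, applied to independent samples of $P_x$ and $P_y$, errs with overall probability at most $5\delta$.*
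- *$\mathbf E\,H(P_x,P_y)^2\le L\,\psi(d(x,y))$, where $L=24m/\delta$.*

*If the original decoder is fixed, so is $\mathrm{dec}$.*

*Proof.* By majority vote, there is a sketch $(g,\mathrm{dec})$ for threshold $r+2\eta$ with $m=O(s)$ bits and error $\delta$.

Consider a game in which we choose $(P,\mathrm{dec})$, keeping the decoder if it is fixed. The opponent chooses one of finitely many tests:

- a near or far pair, with payoff its error probability divided by $5\delta$; or
- a pair $x\ne y$, with payoff $H(P_x,P_y)^2/(L\psi(d(x,y)))$.

Our strategy set is compact and the payoffs are continuous. By the minimax theorem, it suffices to answer each distribution over tests with a random strategy of expected payoff at most 1.

Absorb the factors $1/\psi$ into the weights of the tests of the second kind. The task is then as follows. We are given a distribution $\nu$ on near and far pairs, and a symmetric distribution $w$ on pairs of distinct points. We must achieve average error at most $5\delta$ under $\nu$, together with
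$$\mathbf E\,\mathbf E_{(x,y)\sim w}H(P_x,P_y)^2\le L\bar\psi,\qquad\text{where }\ \bar\psi=\mathbf E_{(x,y)\sim w}\,\psi(d(x,y))>0 .$$

*The walk.* Let $\pi_w$ be the marginal of $w$, and let $\pi_\nu$ be the average of the two marginals of $\nu$. Define the law of $(Z_0,Z_1)$ as follows:

- with probability $1/4$, draw the pair from $w$;
- with probability $1/4$, let $Z_0=Z_1\sim\pi_w$;
- with probability $1/2$, let $Z_0=Z_1\sim\pi_\nu$.

This symmetric law defines a walk with stationary distribution $\pi=(\pi_w+\pi_\nu)/2$. At every state it stays put with probability at least $1/2$. Since $\psi$ is nondecreasing, $\mathbf E\,\psi(d(Z_0,Z_1))\le\bar\psi$.

Let $P^t_x$ be the law of $g(Z_t)$ given $g$ and $Z_0=x$, defined arbitrarily off the support of $\pi$. Put $\tau=\lceil\delta/\bar\psi\rceil$. Our strategy draws $(g,\mathrm{dec})$ and a uniform $t\in\{0,\ldots,\tau-1\}$, and plays $(P^t,\mathrm{dec})$.

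*The error.* Since $\pi_\nu\le2\pi$, a walk started from $\pi_\nu$ is more than $\eta$ from its start at time $t$ with probability at most $2t\bar\psi\le2\delta$. Run independent walks from both points of a pair drawn from $\nu$. Except with probability $4\delta$, both end within $\eta$ of their starts. A near pair then ends at distance at most $r+2\eta$. A far pair ends at distance more than $(1+\epsilon)Dr-2\eta\ge D(r+2\eta)$. The endpoints are independent of $(g,\mathrm{dec})$, so the total error is at most $5\delta$.

*The smoothness.* Fix $g$. Let $h_t\in[0,m]$ be the average over $x\sim\pi$ of the entropy of $P_x^t$. Since $P^{t+1}_x=\mathbf E[P^t_{Z_1}\mid Z_0=x]$ and $Z_1\sim\pi$,
$$h_{t+1}-h_t=\mathbf E\,\mathrm{KL}\big(P^t_{Z_1}\,\|\,P^{t+1}_{Z_0}\big)\ge\mathbf E\,H\big(P^t_{Z_1},P^{t+1}_{Z_0}\big)^2 .$$
Restricting the last expectation to the event $Z_1=Z_0$ gives $\mathbf E\,H(P^t_{Z_0},P^{t+1}_{Z_0})^2\le2(h_{t+1}-h_t)$. By the triangle inequality,
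$$\tfrac14\,\mathbf E_{(x,y)\sim w}H(P^t_x,P^t_y)^2=\mathbf E\,H\big(P^t_{Z_0},P^t_{Z_1}\big)^2\le6(h_{t+1}-h_t).$$
Averaging over $t$ telescopes the right side. This bounds the average of $H^2$ under $w$ by $24m/\tau\le L\bar\psi$. ∎

Two coupled samples of $P_x$ and $P_y$ may have to differ with probability of order $H$, and we can afford only $H^2$. The second step therefore uses fractional samples. The construction is the Gumbel-softmax of [15, 19]. Hellinger distance was used to analyze correlated sampling in [8].

Let $(\xi_a)$ be independent exponential variables of mean 1, indexed by the labels, and let $\beta\ge2$. Define
$$\mathrm{win}(P)=\arg\max_a\frac{P(a)}{\xi_a},\qquad \sigma_a(P)=\frac{(P(a)/\xi_a)^\beta}{\sum_b(P(b)/\xi_b)^\beta}.$$

**Lemma 5.** *The label $\mathrm{win}(P)$ has law $P$. Moreover,*
$$\mathbf E\big[1-\sigma_{\mathrm{win}(P)}(P)\big]\le\frac1{\beta-1},\qquad \mathbf E\|\sigma(P)-\sigma(P')\|_1^2\le16\beta^2H(P,P')^2 .$$

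*Proof.* Suppose $0<P(a)<1$, and let $Y$ be the ratio of $P(a)/\xi_a$ to $\max_{b\ne a}P(b)/\xi_b$. The reciprocals of these two quantities are independent exponentials with rates $P(a)$ and $1-P(a)$. Hence
$$\Pr[Y>u]=\frac{P(a)}{P(a)+u(1-P(a))}.$$
Taking $u=1$ gives the first claim. On $(0,1)$ the density of $Y$ is at most $P(a)/u^2$, and $\sigma_a\le Y^\beta$. Therefore
$$\mathbf E\big[\sigma_a(P)\,\mathbf 1[a\ne\mathrm{win}(P)]\big]\le P(a)/(\beta-1).$$
This is trivial when $P(a)\in\{0,1\}$. Summing over $a$ gives the second claim. We also get $\mathbf E\,\sigma_a(P)\le2P(a)$.

For the last claim, discard the labels outside both supports. Put $v=\sqrt{P'}-\sqrt P$ and $u=\sqrt P+\theta v$ for $0<\theta<1$. Then all $u_a$ are positive and $\|u\|_2^2\ge1/2$. Evaluate $\sigma$ at the distribution $(u_a^2/\|u\|_2^2)_a$ and differentiate in $\theta$:
$$\dot\sigma_a=2\beta\sigma_a\Big(\frac{v_a}{u_a}-\sum_b\sigma_b\frac{v_b}{u_b}\Big).$$
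By Cauchy–Schwarz, and because a variance is at most the second moment, $\|\dot\sigma\|_1^2\le4\beta^2\sum_a\sigma_av_a^2/u_a^2$. Since $\mathbf E\,\sigma_a\le4u_a^2$, we get $\mathbf E\|\dot\sigma\|_1^2\le16\beta^2\|v\|_2^2$. Integrate over $\theta$ and apply Jensen's inequality. ∎

The third step makes a pair of labels readable from a difference. View labels of $m'$ bits as elements of the field $\mathbb F_{2^{m'}}$, and use the BCH encoding $\mathrm{enc}(a)=(a,a^3)\in\{0,1\}^{2m'}$.

If $a\ne b$, the integer vector $\mathrm{enc}(a)-\mathrm{enc}(b)$ determines the ordered pair $(a,b)$. Indeed, modulo 2 it gives $a+b$ and $a^3+b^3=(a+b)^3+ab(a+b)$. These give $ab$, and hence the set $\{a,b\}$. The sign of a nonzero entry gives the order.

*Proof (of Lemma 2).* We first build one *block*. For each $r\in R$ draw $(P^r,\mathrm{dec}_r)$ from Lemma 4. Unless the decoder is fixed, prefix every label with the index of $r$. A single decoder $\mathrm{dec}$ then serves all thresholds. Labels have $m'=O(s+\log|R|)$ bits, or $O(s)$ bits in the fixed case.

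Take $\beta=10^4$ and two independent families $\xi,\xi'$, which define $\sigma,\mathrm{win}$ and $\sigma',\mathrm{win}'$. Set
$$G_r(x)=\Big(\sum_a\sigma_a(P^r_x)\,\mathrm{enc}(a),\ \sum_a\sigma'_a(P^r_x)\,\mathrm{enc}(a)\Big).$$
Let $F$ consist of the vectors whose coordinatewise rounding to nearest integers equals
$$\big(\mathrm{enc}(a)-\mathrm{enc}(b),\ \mathrm{enc}(a')-\mathrm{enc}(b')\big) \tag{5}$$
for some labels with $a\ne b$, $a'\ne b'$ and $\mathrm{dec}(a,b')=$ "far". Every such vector has sup norm at least $1/2$.

Fix $r,x,y$. We have $\|\Delta\|_\infty\le1$, and each half of $\Delta$ is bounded in sup norm by the $\ell_1$ distance of the corresponding weights. Lemmas 4 and 5 therefore give
$$\mathbf E\|\Delta\|_\infty^2=O(c). \tag{6}$$

Now let $a=\mathrm{win}(P^r_x)$, $b=\mathrm{win}(P^r_y)$, $a'=\mathrm{win}'(P^r_x)$ and $b'=\mathrm{win}'(P^r_y)$. Except with probability $64/(\beta-1)$, all four winners have weight at least $15/16$. Then $\Delta$ is within $1/8$ of (5) in sup norm, so all of $Q(\Delta)$ rounds to (5).

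Given $(P^r,\mathrm{dec})$, each of $(a,b')$, $(a,a')$ and $(b,b')$ is a pair of independent samples. They correspond to the inputs $(x,y)$, $(x,x)$ and $(y,y)$. If $(x,y)$ is near or far, the decoder is correct on all three except with probability $15\delta$.

- If $(x,y)$ is near, then $\mathrm{dec}(a,b')=$ "near". Since (5) determines the labels whenever both halves are nonzero, $Q(\Delta)$ misses $F$.
- If $(x,y)$ is far, then $\mathrm{dec}(a,b')$ differs from $\mathrm{dec}(a,a')$ and from $\mathrm{dec}(b,b')$. This forces $a'\ne b'$ and $a\ne b$, so $Q(\Delta)\subseteq F$.

In either case the stated conclusion fails with probability $\phi\le64/(\beta-1)+15\delta<1/100$. For a near pair, failure also requires $\|\Delta\|_\infty\ge1/4$, so $\phi=O(c)$ by (6).

Finally, concatenate $2j$ independent blocks. Let the new $F$ consist of the vectors with at least $j$ blocks in their respective sets. Then $k=8jm'$, and (6) gives property 1. A failure in property 2 or 3 requires at least $j$ failed blocks, which has probability at most $(4\phi)^j\le4\phi\cdot25^{1-j}$. This is at most $2^{-j}$, and it is $O(2^{-j}c)$ for a near pair. ∎

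### 4.5 Proof for Lemma 3

We use two known tools.

**Fact 1** ([13, 18]). *Euclidean space of any dimension is $(O(1),2)$-sketchable.*

**Fact 2** (CountSketch [10]). *Let $z\in\mathbb R^N$ satisfy $\|z\|_2^2\le V'$, where $V'\ge1$. One can keep $O(V'\log(N/\gamma))$ counters, each a signed sum of entries of $z$ chosen at random independently of $z$. With probability $1-\gamma$, every entry of $z$ is within $1/16$ of the median of a known set of signed counters.*

By Fact 1 and repetition, $O(\log(1/\gamma))$ bits distinguish $\sum_i\|\Delta_i\|_2^2\le V$ from $\sum_i\|\Delta_i\|_2^2>4V$ with error $\gamma/4$. We declare overflow when this test reports the second case. It remains to produce a correct list when the sum is at most $4V$.

For a small constant $\kappa>0$, put $\rho=\kappa\gamma/V$ and $B=\lceil V^4/(\kappa\gamma)^3\rceil$. Hash the indices independently into $B$ buckets and give them independent random signs $\varepsilon_i$. Let $z_b$ be the sum of $\varepsilon_i\Delta_i$ over bucket $b$. Call $i$ *large* if $\|\Delta_i\|_2^2>\rho$. We make three observations.

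1. There are at most $4V/\rho$ large indices. Two of them share a bucket with probability at most $16V^2/(\rho^2B)\le16\kappa\gamma$.
2. Let $z'_b$ be the contribution of the other indices to $z_b$. Expanding fourth moments gives
$$\mathbf E\sum_b\|z'_b\|_2^4\le\sum_{i\text{ not large}}\|\Delta_i\|_2^4+\frac3B\Big(\sum_i\|\Delta_i\|_2^2\Big)^2\le4V\rho+\frac{48V^2}B .$$
So all $\|z'_b\|_2\le1/8$, except with probability $O(\kappa\gamma)$.
3. The sum $\sum_b\|z_b\|_2^2$ has mean at most $4V$ and variance at most $32V^2/B$. It exceeds $8V$ with probability at most $2/B$.

For small $\kappa$ these probabilities add up to at most $\gamma/2$. Apply Fact 2, with error $\gamma/4$, to $z=(z_b)_b\in\mathbb R^{Bk}$. By linearity, each counter is the difference of counters computed from $u$ and from $v$. Its absolute value is at most $\|z\|_1\le\sqrt{8VBk}$.

Each side rounds its counters to multiples of $1/32$ and stores them modulo $2\lceil\sqrt{8VBk}\rceil+3$. This takes $O(\log(kV/\gamma))$ bits per counter and determines the differences to within $1/32$. The decoder lists its estimates of $z_1,\ldots,z_B$.

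Since $1/8+1/16+1/32<1/4$, the estimate of $z_b$ lies in $Q(\varepsilon_i\Delta_i)$ if the bucket contains a large index $i$, and in $Q(0)$ otherwise. Every $i$ with $\|\Delta_i\|_\infty\ge1/2$ is large. ∎

## 5 Lower Bounds

### 5.1 Proof for the second part of Theorem 2

We apply the direct-sum method of [7], developed for product metrics in [3], to the steps of a walk.

Fix a walk, a time $t\ge1$ and $r>0$. Put
$$\lambda=\frac{\mathbf E\,d(Z_0,Z_1)^p}{r^p}+\frac1n,\qquad \ell=\Big\lfloor\frac1{12A^p\lambda}\Big\rfloor\le n .$$
We must show that $\Pr[d(Z_0,Z_t)>r]=O(CA^p\lambda t)$. This is trivial if $\ell=0$. Otherwise $1/\ell\le24A^p\lambda$.

Take the protocol for threshold $r/A$. At the cost of one more bit, its transcript $\Pi$ contains the answer. Independently for each $i\le\ell$, draw a copy $(U_i^0,U_i^1)$ of $(Z_0,Z_1)$, a uniformly random player $S_i$ and a uniform bit $J_i$. In coordinate $i$, player $S_i$ receives $U_i^{J_i}$ and the other player receives $U_i^0$. In the remaining coordinates, both receive the same fixed point.

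The bits $J_i$ are independent given $U$, $S$ and the public coins. So some $i$ satisfies
$$I(J_i;\Pi\mid U,S,\text{coins})=O(C/\ell).$$
Let $\omega$ consist of the public coins and of all $U_{i'},S_{i'}$ with $i'\ne i$. Given $\omega$, the players can sample their other coordinates privately. Let $\Pi_{xy}$ be the law of the transcript, given $\omega$, when the $i$-th coordinates are $x$ and $y$. Let $f(x)$ be the function $\omega\mapsto\sqrt{\Pi_{xx}}$. It lies in a Hilbert space, and
$$\|f(x)-f(y)\|^2=\mathbf E_\omega H(\Pi_{xx},\Pi_{yy})^2 .$$

*Steps are short.* If a uniform bit selects between $P$ and $P'$, then a sample carries at least $H(P,P')^2/4$ information about the bit. This follows from $H^2\le\mathrm{KL}$ and the triangle inequality. Hence
$$\mathbf E\,H(\Pi_{Z_0Z_0},\Pi_{Z_0Z_1})^2+\mathbf E\,H(\Pi_{Z_0Z_0},\Pi_{Z_1Z_0})^2=O(C/\ell).$$
By reversibility, the second term equals $\mathbf E\,H(\Pi_{Z_1Z_1},\Pi_{Z_0Z_1})^2$. The triangle inequality now gives $\mathbf E\|f(Z_0)-f(Z_1)\|^2=O(C/\ell)$.

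*Far points stay far.* Let $d(x,y)>r$. With $(x,y)$ in coordinate $i$, the answer is "far" with probability at least $2/3$. With $(x,x)$ there, the mean of $d_p^p$ is at most $\ell\lambda r^p\le(r/A)^p/12$, so the answer is "far" with probability at most $1/3+1/12$. Thus $\mathbf E_\omega H(\Pi_{xx},\Pi_{xy})^2\ge1/16$.

Given $\omega$, the probability of each transcript factors as $a_xb_y$. Summing $\sqrt{a_xa_yb_xb_y}\le\frac12(a_x+a_y)\sqrt{b_xb_y}$ over transcripts gives the Pythagorean inequality of [7]:
$$H(\Pi_{xx},\Pi_{xy})^2+H(\Pi_{yx},\Pi_{yy})^2\le2H(\Pi_{xx},\Pi_{yy})^2 .$$
So $\|f(x)-f(y)\|^2\ge1/32$. By (1),
$$\Pr[d(Z_0,Z_t)>r]\le32\,\mathbf E\|f(Z_t)-f(Z_0)\|^2=O(tC/\ell)=O(CA^p\lambda t).\qquad∎$$

### 5.2 Proof for Theorem 3

The space consists of $n$ random graphs, none of which can be imitated by the others. Expansion of one random graph with respect to another was studied in [20]. Our degrees are large enough for a direct count.

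Let $X$ be the disjoint union of sets $X_1,\ldots,X_n$, each of size $N=(b'nK)^{2K}$. On each $X_i$ draw $M=\lceil bnN\ln(nN)\rceil$ independent uniform ordered pairs as edges. Here $b$ is a large constant, and $b'$ is an integer constant large in terms of $b$. Let $d$ be the undirected graph distance truncated at $K+1$.

By Chernoff's bound, with probability at least $3/4$ all degrees are at most $4M/N$. Then each ball of radius $K$ has at most $(4M/N+1)^K\le N/100$ points.

A *test for $X_i$* is specified by an integer $n'\le n$, weights $w\in\mathbb R^{n'}$ and a map $g:X_i\to(X\setminus X_i)^{n'}\cup\{\bot\}$. A pair $(u,v)\in X_i^2$ *passes* if $g(u)=\bot$, or $g(v)=\bot$, or
$$\sum_lw_l\,d(g(u)_l,g(v)_l)\le K .$$
The set of passing pairs does not depend on the edges of $X_i$. For fixed $n'$ and $g$, varying $w$ cuts at most $N^2$ points of $\mathbb R^{n'}$ by a halfspace. By Sauer's lemma this gives at most $(N^2+1)^{n+1}$ sets. So the total number of passing sets is at most
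$$n\,\big((nN)^n+1\big)^N(N^2+1)^{n+1}=\exp\big(O(nN\ln(nN))\big).$$
Condition on the other graphs and apply Hoeffding's inequality to each set, then take a union bound over the sets and over $i$. With probability at least $3/4$, for every $i$ and every test for $X_i$,
$$\Pr[\text{a uniform edge passes}]\le\Pr[\text{a uniform pair passes}]+0.01. \tag{7}$$
Fix graphs that satisfy both (7) and the degree bound.

Let $\mu$ be as in the theorem, with $n'\le n$. Draw $i$ uniformly, and draw each coordinate $i'\ne i$ uniformly from $X_{i'}$. For $u\in X_i$, let $x^u$ be the resulting tuple with $u$ in coordinate $i$. Set $g(u)=\mu(x^u)$ if no entry of $\mu(x^u)$ lies in $X_i$, and $g(u)=\bot$ otherwise. With the given weights, this is a random test for $X_i$.

An edge $(u,v)$ has $d_1(x^u,x^v)\le1$, so it passes with probability at least $2/3$.

Now let $u,v$ be uniform and independent. The tuple $x^u$ is uniform on $X_1\times\cdots\times X_n$ and independent of $i$. Its image meets at most $n'$ of the sets $X_1,\ldots,X_n$. So $g(u)=\bot$ with probability at most $n'/n$, and likewise for $v$. Except with probability $0.01$ we have $d(u,v)=K+1$. In that case the embedded distance is at most $K$ with probability at most $1/3$.

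Averaging (7) gives
$$\frac23\le\frac{2n'}n+0.01+\frac13+0.01,$$
and hence $n'\ge n/7$. ∎
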